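# A Necessary and Sufficient Condition for Uniform Multigrid Convergence on Neumann Problems with Nonnegative Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the diffusion coefficients for which the standard V-cycle with Gauss-Seidel smoothing converges uniformly on the semidefinite Neumann problem. The discretization uses linear elements on nested quasi-uniform meshes. The coefficient has bounded anisotropy, but its size is an arbitrary nonnegative integrable function, which may jump, blow up, or vanish on sets that no mesh resolves. The criterion is a weighted Poincaré inequality, summed over the nodal patches of one level and imposed on each level separately. If it holds, the energy norm convergence rate is bounded away from one in terms of its constant, independently of the number of levels. If the conducting region is connected, the criterion is also necessary. No regularity, doubling or monotonicity of the coefficient is assumed. Applications include $A_2$ weights, all log-concave weights, unfitted extension domains, and a lithium-ion battery model with bounded exchange terms and unresolved electrodes.

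*Mathematics subject classification:* 65F10, 65N22, 65N55.

*Key words:* Semidefinite systems, Multigrid, Subspace correction methods, Energy norm convergence, Poincaré inequality.

## 1. Introduction

This paper concerns multigrid methods for the Neumann problem

$$a(u,v):=\int_\Omega \mathcal A\nabla u\cdot\nabla v\,dx=b(v),\qquad\forall v\in V. \tag{1.1}$$

Here $V$ is the finest of $J+1$ nested linear finite element spaces, and $b$ vanishes on the null space of $a$. The symmetric measurable matrix $\mathcal A$ satisfies

$$\omega(x)|\xi|^2\le \xi\cdot\mathcal A(x)\xi\le\Lambda\,\omega(x)|\xi|^2,\qquad 0\le\omega\in L^1(\Omega),\quad\omega\not\equiv0. \tag{1.2}$$

The system is semidefinite, and its null space is large when $\omega$ vanishes on a large part of $\Omega$.

Wu, Lee, Xu and Zikatanov [20] gave an exact expression for the convergence rate of subspace correction methods on semidefinite systems, extending the identity of [22]; see [18] for a recent treatment. They used it to prove uniform multigrid convergence for a battery model whose coefficients are constant on subdomains resolved by every mesh. The identity involves an optimization over all levels at once, so it does not by itself tell for which coefficients the convergence is uniform.

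Several partial answers are known. Uniform V-cycle estimates hold for uniformly elliptic coefficients with some smoothness [4]. For bounded measurable coefficients, comparison with the additive method loses a power of $\log J$ [12]. Quasi-monotone jumps across the coarsest mesh are treated in [9], other jumps in [17, 21], and norm equivalences for $A_1$ weights in [13]. For stabilized unfitted discretizations, see [3].

The closest earlier result is that of Bramble, Pasciak, Wang and Xu [5]: stability and weak approximation on each level give the rate $1-c/J$. Weighted Poincaré inequalities yield level-dependent estimates for unresolved jumps [19] and for $A_2$ weights [6]. The authors of [6] remark that the dependence on $J$ seems unavoidable without further regularity.

We show that this dependence can always be removed for (1.1), and that the resulting condition is exact. Let $S_k^i$ be the nodal patches of level $k$, of mesh size $h_k$. Let $\Theta\in[1,\infty]$ be the least constant such that

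$$\sum_i\min_{c\in\mathbb R}\int_{S_k^i}|v-c|^2\omega\,dx\le\Theta\,h_k^2\,a(v,v),\qquad\forall v\in V,\quad 0\le k\le J. \tag{1.3}$$

Write the rate of the V-cycle as $1-1/K$. Our main result is

$$c\,\Theta\le K\le C(\Theta),$$

where $c$ and the function $C(\cdot)$ do not depend on $\omega$ or $J$. The lower bound assumes that the conducting region is connected. The function $C(\cdot)$ given by the proof grows very rapidly, and no sharpness is claimed for it. Dirichlet conditions are not treated.

The upper bound rests on a square function estimate of the type proved by Dorronsoro [8] for Lebesgue measure. Related self-improvement results assume a doubling measure and a Poincaré inequality on each ball [2, 15]. Neither is assumed here. Three ideas are adapted from other fields:

- monotone cell problems, from quantitative homogenization [1];
- the use of rational dependence on a parameter in bounded dimension, from Culiuc and Treil [7];
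- random grids for nondoubling measures, from Nazarov, Treil and Volberg [16].

Throughout, $d\mu=\omega\,dx$, extended by zero outside $\Omega$. For scalar functions $(u,v)=\int uv\,d\mu$, and for vector fields $\langle f,g\rangle=\int\mathcal Af\cdot g\,dx$. Both norms are written $\|\cdot\|$, or $\|\cdot\|_G$ on a set $G$. We put $|v|_a=\|\nabla v\|$ and $\operatorname{Var}(v;G)=\min_c\|v-c\|_G^2$. The null space of $a$ in $V$ is $\mathcal N$.

Section 2 states the main theorem, proves necessity, and reduces sufficiency to the square function estimate. That estimate is established in Section 3. Section 4 contains applications. The proof of one lemma is postponed to Section 5.

## 2. A Necessary and Sufficient Condition for Uniform Energy Norm Convergence

### 2.1. Notation and assumptions

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron with nested conforming simplicial meshes $\mathcal T_0,\dots,\mathcal T_J$. After scaling, each element of $\mathcal T_k$ has diameter at most $h_k=2^{-k}$ and contains a ball of radius $\sigma h_k$. The space $V_k$ of continuous piecewise linear functions has nodes $x_k^i$, nodal basis functions $\phi_k^i$ with supports $S_k^i$, and nodal interpolation operator $I_k$. We write $V=V_J$, $h=h_J$ and $I=I_J$. The constants in $\lesssim$ and $\simeq$ depend only on $\Omega,\sigma,\Lambda$ until stated otherwise.

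For $w\in V_k$ we have

$$|w-w(x_k^i)|\le h_k|\nabla w|\quad\text{a.e. on }S_k^i. \tag{2.1}$$

Since $|\nabla\phi_k^i|\simeq h_k^{-1}$ on $S_k^i$, it follows for every $\omega$ that

$$D_k(w):=\sum_i|w(x_k^i)\phi_k^i|_a^2\simeq|w|_a^2+h_k^{-2}\|w\|^2. \tag{2.2}$$

The weighted Clément interpolant of $u$ on level $k$ is $\bar u=\sum_ic_i\phi_k^i$, where $c_i$ is the $\mu$-mean of $u$ on $S_k^i$. Means over null sets are taken to be zero. From $\bar u-u=\sum_i(c_i-u)\phi_k^i$ and $\nabla\bar u=\sum_i(c_i-u)\nabla\phi_k^i$ we obtain, on any union $G$ of closed elements of $\mathcal T_k$,

$$\|\nabla\bar u\|_G^2+h_k^{-2}\|u-\bar u\|_G^2\lesssim h_k^{-2}\sum_{x_k^i\in G}\operatorname{Var}(u;S_k^i). \tag{2.3}$$

**Algorithm 2.1.** *For $k=J,\dots,1$, correct the iterate by exact solves in the spaces $\operatorname{span}\{\phi_k^i\}$, in any order of $i$, skipping those of zero energy. Then correct it by an exact solve in $V_0$.*

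Let $E$ be the error operator, and define $K$ by $|E|_a^2=1-1/K$. The symmetric V-cycle consists of this sweep followed by its reverse, so its rate is $1-1/K$.

Index the subspaces by $\alpha$ in their order of use, and let $P_\alpha$ be the exact subspace solvers. The identity in [20, Corollary 3.1] reads

$$K=\sup_{|v|_a=1}\ \inf_{c\in\mathcal N}\ \inf_{\sum v_\alpha=v+c}\ \sum_\alpha\Big|P_\alpha\sum_{\alpha'\ge\alpha}v_{\alpha'}\Big|_a^2. \tag{2.4}$$

### 2.2. The main theorem

**Theorem 2.1.** *Assume* (1.2).

(i) *If $\Theta<\infty$, then $K$ is bounded by a constant depending only on $\Omega,\sigma,\Lambda$ and an upper bound for $\Theta$.*

(ii) *If the union of the closed elements of $\mathcal T_J$ of positive $\mu$-measure is connected, then $\Theta\lesssim K$.*

The assumption in (ii) holds whenever the support of $\mu$ is connected. Some such assumption is needed, since two components meeting one patch give $\Theta=\infty$, while $K$ is always finite.

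*Proof of* (ii). Under the assumption, every function in $\mathcal N$ is constant $\mu$-a.e. We may therefore take $|v|_a=1$. Choose a minimizing decomposition in (2.4), and set $t_\alpha=\sum_{\alpha'\ge\alpha}v_{\alpha'}$. Since $t_\alpha-t_{\alpha+1}$ belongs to the $\alpha$-th subspace,

$$|t_\alpha|_a^2-|t_{\alpha+1}|_a^2=|P_\alpha t_\alpha|_a^2-|P_\alpha t_{\alpha+1}|_a^2 .$$

Summation gives $|t_\alpha|_a^2\le K$ and $\sum|P_\alpha t_{\alpha+1}|_a^2\le K$. Hence $\sum|v_\alpha|_a^2\le4K$.

Let $w\in V_k$ be the sum of the components on levels $0,\dots,k$. Then $|w|_a^2\le K$, and (2.2) gives

$$\|v+c-w\|\lesssim\sum_{l>k}h_l\sqrt K\le h_k\sqrt K.$$

Together with (2.1), this proves (1.3) with a constant $\lesssim K$. □

From now on we assume $\Theta<\infty$, and constants may also depend on $\Theta$. Fix $v\in V$. For $0\le k\le J$, let $w_k\in V_k$ minimize $|w|_a^2+h_k^{-2}\|v-w\|^2$, and put $\beta_k=h_k^{-1}(v-w_k)$. The Euler equation and comparison with the Clément interpolant give

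$$a(w_k,\phi)=h_k^{-1}(\beta_k,\phi)\quad\forall\phi\in V_k,\qquad |w_k|_a+\|\beta_k\|\lesssim|v|_a. \tag{2.5}$$

**Lemma 2.1.** *We have*

$$\sum_{k=1}^J|w_k-w_{k-1}|_a^2\lesssim|v|_a^2+\sum_{k=0}^J\|\beta_k\|^2. \tag{2.6}$$

*Moreover, the double infimum in* (2.4) *is bounded by a constant times the right-hand side of* (2.6).

*Proof.* By (2.5), $a(w_k,w_k-w_{k-1})=(\beta_k,2\beta_{k-1}-\beta_k)\le\|\beta_{k-1}\|^2$. Hence

$$|w_k-w_{k-1}|_a^2\le|w_{k-1}|_a^2-|w_k|_a^2+2\|\beta_{k-1}\|^2,$$

and (2.6) follows by summation.

Set $\hat w_k=w_k$ for $k<J$ and $\hat w_J=v$, and expand each $\hat w_k-\hat w_{k-1}$ in the nodal basis. The patches on a level have bounded overlap, so the sum in (2.4) is at most a constant times

$$|\hat w_0|_a^2+\sum_{k=1}^J\Big(D_k(\hat w_k-\hat w_{k-1})+\sum_i|P_k^i\hat w_k|_a^2\Big). \tag{2.7}$$

The term $k=J$ is $\lesssim|v|_a^2$ by (2.2) and (2.5). For $k<J$, the terms $D_k$ are controlled by (2.2) and (2.6), while (2.5) gives $|P_k^iw_k|_a\lesssim\|\beta_k\|_{S_k^i}$. □

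Using (2.5) on each level separately gives the classical bound $K\lesssim J+1$. Theorem 2.1(i) follows from Lemma 2.1 and the following stronger estimate.

**Theorem 2.2.** *If $\Theta<\infty$, then $\sum_{k=0}^J\|\beta_k\|^2\lesssim|v|_a^2$ for all $v\in V$.*

## 3. The Square Function Estimate

We construct local approximations of $v$ on the cells of nested partitions. Their changes from one partition to the next are square summable for every coefficient. Condition (1.3) then shows that they are close to the functions $w_k$ away from the cell boundaries. Randomizing the partitions takes care of the boundaries.

### 3.1. A local form of the assumption

For a ball $B$ of radius $R$, write $tB$ for the concentric ball of radius $tR$. Define the seminorms

$$\operatorname{osc}(u;B)=R^{-1}\operatorname{Var}(u;B)^{1/2},\qquad O_r(u;G)^2=r^{-d}\int_G\operatorname{osc}(u;B(y,r))^2\,dy .$$

There is $r_*\in(0,1/4]$, depending on $\Omega$ and $\sigma$, such that $B(y,r)\cap\Omega$ lies in one patch of level $k$ whenever $r\le r_*h_k$. Indeed, at each point some $\phi_k^i$ is at least $1/(d+1)$, and its Lipschitz constant is $\lesssim h_k^{-1}$. Thus (1.3) implies

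$$O_r(u;\mathbb R^d)\lesssim|u|_a,\qquad u\in V,\quad h\le r\le r_*. \tag{3.1}$$

A *cutoff at scale $R$* is a smooth function $0\le\chi\le1$ with $|\nabla^j\chi|\lesssim R^{-j}$ for $j=1,2$. For $u\in V_l$ and $h_l\le R$, interpolation on each element gives the pointwise bounds

$$|I_l(\chi u)-\chi u|+h_l|\nabla I_l(\chi u)-\chi\nabla u|\lesssim\frac{h_l}R\big(|u|+h_l|\nabla u|\big), \tag{3.2}$$

$$|\nabla I_l(\chi u)-\chi\nabla u-u\nabla\chi|\lesssim\frac{h_l}R\big(|\nabla u|+R^{-1}|u|\big). \tag{3.3}$$

Let $B$ have radius $R\le r_*$, and let $h\le r\le R/8$. Take $\chi=1$ on $\frac32B$ with support in $\frac74B$, and apply (3.1) to $I(\chi(u-c))$. By (3.2),

$$O_r(u;B)\lesssim\|\nabla u\|_{2B}+\operatorname{osc}(u;2B),\qquad u\in V. \tag{3.4}$$

We shall need a small factor in front of the last term.

**Lemma 3.1.** *There is $\gamma\in(0,1/2]$, depending only on $\Theta,\Omega,\sigma,\Lambda$, such that for $B$, $r$ and $u$ as in* (3.4),

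$$O_r(u;B)\lesssim\|\nabla u\|_{3B}+(r/R)^\gamma\operatorname{osc}(u;3B).$$

The proof is in Section 5.

### 3.2. Cell problems

Let $L$ be a large integer, to be fixed at the end. Constants in $\lesssim$ do not depend on $L$; those that do are written $C_L$. Fix $k_0\in\{0,\dots,2L-1\}$ with $k_0+L\le J$, and set

$$k_s=k_0+2Ls,\qquad l_s=k_s+L,\qquad H_s=2^Lh_{k_s},\qquad 0\le s\le S,$$

where $S$ is the last index with $l_S\le J$. Note that $H_{s+1}=h_{l_s}$.

For each $s$ take a grid of axis-parallel cubes of side $H_s$. The grids are given independent, uniformly distributed translations. Let $\Gamma_s$ be the union of the cube boundaries of grids $0,\dots,s$. The components of $\mathbb R^d\setminus\Gamma_s$ are called *$s$-cells*. Until Section 3.4 the translations are fixed, and all bounds are uniform in them.

Let $\mathcal E_s\subset L^2(\mu)^d$ consist of the fields that agree on each $s$-cell with the gradient of some function in $V_{k_s}$, which may differ from cell to cell. Let $\Pi_s$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\mathcal E_s$. Let $Z_s$ be the span of those $\phi_J^i$ whose support lies in a single $s$-cell. Then

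$$\mathcal E_s\subset\mathcal E_{s+1},\qquad Z_{s+1}\subset Z_s .$$

For a field $p$, let $z_s(p)\in Z_s$ minimize $\|p-\nabla z\|^2+H_s^{-2}\|z\|^2$, and put $F_sp=p-\nabla z_s(p)$. Both $z_s(p)$ and $F_sp$ are unique $\mu$-a.e. and linear in $p$. They satisfy

$$\langle F_sp,\nabla\phi\rangle=H_s^{-2}(z_s(p),\phi)\quad\forall\phi\in Z_s, \tag{3.5}$$

$$\langle F_sp,p\rangle=\|F_sp\|^2+H_s^{-2}\|z_s(p)\|^2 . \tag{3.6}$$

The operator $F_s$ is symmetric, with $0\le F_s\le1$. All these operators act separately on each $s$-cell. Finally, set

$$g=\nabla v,\qquad T_s=\Pi_sF_s|_{\mathcal E_s},\qquad\eta_s=\Pi_sF_sg .$$

The operator $T_s$ has spectrum in $[0,1]$ and plays the role of an effective conductivity.

**Lemma 3.2.** *For $\alpha\in\mathbb R$ and $\psi\in C^\infty[0,1]$, put $p_s=\alpha g+\psi(T_s)\eta_s$ and*

$$\Delta_s(\alpha,\psi)=\big(p_{s+1}-p_s,\ \ F_{s+1}p_{s+1}-F_sp_s,\ \ H_s^{-1}z_s(p_s)\big).$$

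*Then $\sum_{s<S}\|\Delta_s(\alpha,\psi)\|^2\le C\|g\|^2$, where $C$ depends only on $d,\sigma,L,\alpha,\psi$.*

*Proof.* We first treat $\alpha=1$ and $\psi_t(\lambda)=t^2/(1-t^2\lambda)$, where $0\le t\le1/2$. Consider

$$\mathcal J_s(\xi,f,m)=\|\xi\|^2+\|f\|^2+H_s^2\|m\|^2-2t\langle\xi,f\rangle-2\langle g,f\rangle$$

on the linear space of triples in $\mathcal E_s\times L^2(\mu)^d\times L^2(\mu)$ that satisfy $\langle f,\nabla\phi\rangle=(m,\phi)$ for all $\phi\in Z_s$. Its minimizer is

$$\xi=t(1-t^2T_s)^{-1}\eta_s,\qquad f=F_sp_s,\qquad m=H_s^{-2}z_s(p_s),$$

where $p_s=g+t\xi$. Indeed, this triple is admissible by (3.5), and $\xi=t\Pi_sf$. For any admissible variation $(f',m')$ we also have

$$\langle f-p_s,f'\rangle+H_s^2(m,m')=-\langle\nabla z_s(p_s),f'\rangle+(z_s(p_s),m')=0 .$$

The admissible spaces increase with $s$. The quadratic part of $\mathcal J_s$ is at least $\frac12(\|\xi\|^2+\|f\|^2)$, and $H_s^2-H_{s+1}^2\ge\frac12H_s^2$. Inserting the minimizer of $\mathcal J_s$ into $\mathcal J_{s+1}$ therefore gives

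$$\min\mathcal J_s-\min\mathcal J_{s+1}\ge\tfrac12\|\Delta_s(1,\psi_t)\|^2 .$$

All the minima lie in $[-2\|g\|^2,0]$, so

$$\sum_{s<S}\|\Delta_s(1,\psi_t)\|^2\le4\|g\|^2. \tag{3.7}$$

Now let $\psi$ be arbitrary, and let $Q$ be an $s$-cell. On $Q$, the function $\Delta_s(\alpha,\psi)$ depends on $\psi$ only through its values at the eigenvalues of $T_s$ on $Q$ and of $T_{s+1}$ on the subcells of $Q$. The number of these eigenvalues is at most some $N=N(d,\sigma,L)$.

Fix distinct $t_1,\dots,t_N\in(0,1/2]$, the same for all cells, and let $D(\lambda)=\prod_j(1-t_j^2\lambda)$. Interpolate $D\psi$ at the distinct eigenvalues by a polynomial of degree less than $N$. Divided differences are bounded by derivatives, so Newton's formula bounds its coefficients independently of the positions of the eigenvalues. Divide by $D$ and expand in partial fractions. This gives numbers $c_j$, bounded independently of $Q$ and $s$, such that $\psi=\sum_jc_j\psi_{t_j}$ at all these eigenvalues. Since $\psi_0=0$,

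$$\Delta_s(\alpha,\psi)=\sum_jc_j\Delta_s(1,\psi_{t_j})+\Big(\alpha-\sum_jc_j\Big)\Delta_s(1,\psi_0)\quad\text{on }Q.$$

Square, sum over $Q$ and $s$, and apply (3.7). □

Fix a smooth $\psi$ that vanishes near $0$ and equals $1/\lambda$ for $\lambda\ge4^{-L}$. Put $\tilde\psi(\lambda)=\psi(\lambda)/\lambda$, and define

$$\xi_s=\psi(T_s)\eta_s,\qquad q_s=F_s(g-\xi_s),\qquad f_s=F_s\tilde\psi(T_s)\eta_s .$$

We abbreviate $z_s=z_s(g-\xi_s)$ and $z_s'=z_s(\tilde\psi(T_s)\eta_s)$. Then

$$\Pi_sf_s=\xi_s,\qquad\|\Pi_sq_s\|_Q\le2^{-L}\big(\|q_s\|_Q+H_s^{-1}\|z_s\|_Q\big) \tag{3.8}$$

on each $s$-cell $Q$. The identity is immediate. For the inequality, note that $\eta=\Pi_sq_s=(1-T_s\psi(T_s))\eta_s$ lies in the spectral subspace of $T_s$ for $[0,4^{-L}]$. Hence, on $Q$,

$$\|\eta\|^2=\langle F_s(g-\xi_s),\eta\rangle\le\langle F_s(g-\xi_s),g-\xi_s\rangle^{1/2}\,2^{-L}\|\eta\|,$$

and (3.6) applies.

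We collect the relevant quantities in three nonnegative functions, the last two defined for $s<S$:

$$
\begin{aligned}
X_s^2&=|q_s|^2+|\xi_s-\nabla w_{l_s}|^2,\\
W_s^2&=\sum_{j=k_s}^{l_s}\beta_j^2+\sum_{j=k_s+1}^{l_{s+1}}|\nabla(w_j-w_{j-1})|^2,\\
e_s^2&=|\xi_{s+1}-\xi_s|^2+|q_{s+1}-q_s|^2+|f_{s+1}-f_s|^2+\frac{z_s^2+(z_s')^2}{H_s^2}+\frac{z_{s+1}^2}{H_{s+1}^2}.
\end{aligned}
$$

Apply Lemma 3.2 to $(1,-\psi)$ and $(0,\tilde\psi)$. Together with (3.6) for the last index and (2.5), it gives

$$\|X_S\|^2+\sum_{s<S}\|e_s\|^2\le C_L|v|_a^2. \tag{3.9}$$

### 3.3. An interior estimate

**Lemma 3.3.** *Let $L$ be sufficiently large, $s<S$, and $\rho=r_*h_{k_s}/16$. If $B$ is a ball of radius $\rho$ and $16B$ lies in an $s$-cell, then*

$$\|X_s\|_B+\|\beta_{l_s}\|_B\lesssim2^{-\gamma L}\big(\|X_s\|_{16B}+\sqrt L\,\|W_s\|_{16B}\big)+4^L\|e_s\|_{16B}.$$

*Proof.* Write $k=k_s$ and $l=l_s$, so that $h\le h_l=H_{s+1}\simeq2^{-L}\rho$. Put

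$$e=\|e_s\|_{16B},\qquad M=\|X_s\|_{16B}+\sqrt L\,\|W_s\|_{16B}+2^Le .$$

On the cell, $\xi_s=\nabla y$ for some $y\in V_k$. The function $u=v-y-z_s\in V$ then satisfies $\nabla u=q_s$ there. We have $u=h_k\beta_k+(w_k-y)-z_s$ and $\|\nabla(w_k-y)\|_{16B}\lesssim M$. Since $16B\cap\Omega$ lies in one patch of level $k$, (2.1) allows us to choose the additive constant in $y$ so that

$$\rho^{-1}\|u\|_{16B}+\|\nabla u\|_{16B}\lesssim M. \tag{3.10}$$

*Step 1: $q_s$ is small.* Let $\chi$ be a cutoff at scale $\rho$, equal to one on $6B$ and supported in $7B$. Then $I(\chi u)\in Z_s$. Testing (3.5) with it and using (3.3) and (3.10), we obtain

$$\|q_s\|_{6B}^2\lesssim|\langle q_s,u\nabla\chi\rangle|+2^{-L}M^2 .$$

On each $(s+1)$-cell $Q'$ meeting $7B$, let $\nu$ be the $\mu$-mean of $u$ times the value of $\nabla\chi$ at a fixed point of $Q'$. Let $\nu=0$ elsewhere. These cells lie in $8B$, and we have $\nu\in\mathcal E_{s+1}$ and $\|\nu\|\lesssim M$.

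The variances over disjoint subsets of a ball add up to at most the variance over the ball. With $r=2\sqrt d\,H_{s+1}$, this fact and (3.4) give

$$\sum_{Q'}\operatorname{Var}(u;Q')\lesssim r^2O_r(u;8B)^2\lesssim r^2M^2 .$$

Since $|\nabla^2\chi|\lesssim\rho^{-2}$, it follows that $\|u\nabla\chi-\nu\|\lesssim2^{-L}M$. By (3.8) on the cells $Q'$,

$$|\langle q_s,\nu\rangle|\le|\langle q_s-q_{s+1},\nu\rangle|+|\langle\Pi_{s+1}q_{s+1},\nu\rangle|\lesssim2^{-L}M^2 .$$

Therefore

$$\|q_s\|_{6B}\lesssim2^{-L/2}M. \tag{3.11}$$

*Step 2: $u$ oscillates little on level $l$.* Lemma 3.1, (3.10) and (3.11) give $O_{2h_l}(u;2B)\lesssim2^{-\gamma L}M$. Let $G$ be the union of the elements of $\mathcal T_l$ meeting $\frac32B$, and let $\bar u\in V_l$ be the Clément interpolant of $u$. By (2.3),

$$\|\nabla\bar u\|_G+h_l^{-1}\|u-\bar u\|_G\lesssim2^{-\gamma L}M. \tag{3.12}$$

*Step 3: comparison with $w_l$.* Set $\zeta=w_l-y-\bar u\in V_l$. On $G$,

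$$\nabla w_l-\xi_s=\nabla\zeta+\nabla\bar u,\qquad h_l\beta_l=u-\bar u+z_s-\zeta. \tag{3.13}$$

For $\phi\in V_l$ supported in $G$, equation (2.5) becomes

$$a(\zeta,\phi)+h_l^{-2}(\zeta,\phi)=-\langle\xi_s,\nabla\phi\rangle-a(\bar u,\phi)+h_l^{-2}(u-\bar u+z_s,\phi). \tag{3.14}$$

Here $\nabla\phi\in\mathcal E_{s+1}$ and $\phi\in Z_s$. Thus (3.8) and (3.5) give

$$\langle\xi_s,\nabla\phi\rangle=\langle\xi_s-\xi_{s+1},\nabla\phi\rangle+\langle f_{s+1}-f_s,\nabla\phi\rangle+H_s^{-2}(z_s',\phi).$$

Put $N(\phi)^2=\|\nabla\phi\|_G^2+h_l^{-2}\|\phi\|_G^2$ and $Y=2^{-\gamma L}M+4^Le$. By the last identity and (3.12), the right-hand side of (3.14) is $\lesssim YN(\phi)$. By (3.13), $N(\zeta)\lesssim M+Y$.

Let $\theta$ be a cutoff at scale $\rho$, equal to one on $B$ and supported in $\frac32B$. Take $\phi=I_l(\theta^2\zeta)$, and put $n^2=\|\theta\nabla\zeta\|^2+h_l^{-2}\|\theta\zeta\|^2$. By (3.2),

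$$n^2\lesssim Y\big(n+2^{-L}N(\zeta)\big)+2^{-L}N(\zeta)^2 .$$

Hence $n\lesssim Y+2^{-L/2}N(\zeta)\lesssim Y$. The assertion now follows from (3.11)–(3.13). □

### 3.4. Proof of Theorem 2.2

Let $d_s=\operatorname{dist}(\cdot,\Gamma_s)$, $\pi_s=\min(1,d_s/H_s)$ and $\varepsilon=4^{-\gamma L}\ge2^{-L}$. Define

$$\mathcal X_s=\mathbb E\int\pi_sX_s^2\,d\mu,$$

where the expectation is over the translations. All quantities involved are Borel functions of the translations. The functions $W_s$ and $\beta_j$ do not depend on them, and $X_s$ depends only on grids $0,\dots,s$.

Square the estimate of Lemma 3.3 for $B=B(y,\rho)$, multiply by $\rho^{-d}\pi_s(y)$, and integrate over all $y$ with $d_s(y)\ge32\rho$. For these $y$ we have $\pi_s\simeq\pi_s(y)$ on $16B$. Hence

$$\int_{\{d_s\ge33\rho\}}\pi_s(X_s^2+\beta_{l_s}^2)\,d\mu\lesssim\varepsilon\int\pi_sX_s^2\,d\mu+\varepsilon L\|W_s\|^2+C_L\|e_s\|^2. \tag{3.15}$$

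For a fixed point, the probability that $d_s<H_s/(8d)$ is at most $\frac14\sum_{j\le s}H_s/H_j\le\frac12$. For large $L$ we have $H_s/(8d)\ge33\rho$. The expectation of the $\beta_{l_s}$ term in (3.15) is therefore $\gtrsim\|\beta_{l_s}\|^2$.

It remains to control $X_s$ on the strip $\{d_s<33\rho\}$. Since $33\rho\le2^{-L}H_s$ and $H_{s+1}=4^{-L}H_s$, on this strip

$$\pi_s\le2^{-L}\min(1,d_s/H_{s+1})\lesssim2^{-L}\,\mathbb E\big[\pi_{s+1}\,\big|\,\text{grids }0,\dots,s\big].$$

The second inequality holds because the new grid keeps a distance $H_{s+1}/(4d)$ from a given point with probability at least $1/2$. Also $X_s^2\lesssim X_{s+1}^2+e_s^2+LW_s^2$. As $X_s$ does not depend on the new grid,

$$\mathbb E\int_{\{d_s<33\rho\}}\pi_sX_s^2\,d\mu\lesssim2^{-L}\,\mathbb E\int\pi_{s+1}X_s^2\,d\mu\lesssim\varepsilon\big(\mathcal X_{s+1}+\mathbb E\|e_s\|^2+L\|W_s\|^2\big).$$

Adding this to the expectation of (3.15) gives

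$$\mathcal X_s+\|\beta_{l_s}\|^2\lesssim\varepsilon(\mathcal X_s+\mathcal X_{s+1})+\varepsilon L\|W_s\|^2+C_L\,\mathbb E\|e_s\|^2 .$$

Sum over $s<S$ and use (3.9). For large $L$ the terms $\mathcal X_s$ are absorbed, leaving

$$\sum_{s<S}\|\beta_{l_s}\|^2\lesssim\varepsilon L\sum_{s<S}\|W_s\|^2+C_L|v|_a^2 .$$

Now sum over $k_0$. Every level $L\le l\le J-2L$ occurs on the left. The remaining levels, at most $3L$ of them, are bounded by (2.5). Each level occurs in at most $3L+1$ of the functions $W_s$. By (2.6),

$$\sum_{l=0}^J\|\beta_l\|^2\lesssim4^{-\gamma L}L^2\sum_{l=0}^J\|\beta_l\|^2+C_L|v|_a^2 .$$

Choose $L$, depending only on $\Theta,\Omega,\sigma,\Lambda$, so large that the first term on the right can be absorbed. This proves Theorem 2.2, and with it Theorem 2.1(i). □

## 4. Practical Illustrations

### 4.1. Degenerate coefficients and unfitted domains

**Corollary 4.1.** *Let $\Omega$ be a cube and assume* (1.2). *In each of the following cases, $K$ is bounded in terms of $\Omega,\sigma,\Lambda$ and the stated constant alone.*

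(a) *$\omega$ is the restriction of a Muckenhoupt $A_2$ weight with constant at most $C_0$.*

(b) *$\omega$ is log-concave, with the value zero allowed. No further constant enters.*

(c) *$\omega$ is the indicator function of a set $D$, and each Lipschitz function $v$ agrees a.e. on $D$ with some $\tilde v\in H^1(\Omega)$ satisfying $\|\nabla\tilde v\|_{L^2(\Omega)}\le C_0\|\nabla v\|_{L^2(D)}$.*

*Proof.* Enclose each patch of level $k$ in a cube $Q\subset\overline\Omega$ of side at most $2h_k$. These cubes have bounded overlap. The inequality

$$\operatorname{Var}(v;Q)\le C(\operatorname{diam}Q)^2\int_Q|\nabla v|^2\,d\mu$$

holds with $C=C(d,C_0)$ in case (a) [10]. In case (b) it holds with $C=\pi^{-2}$, by the Payne-Weinberger inequality for log-concave weights on convex sets [11]. In case (c), apply the unweighted inequality to $\tilde v$. Summation gives (1.3) in each case, and Theorem 2.1(i) applies. □

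Case (a) contains all uniformly elliptic measurable coefficients. Case (b) contains $e^{-U}$ for every convex potential $U$, however steep, and the indicator of every convex body, however thin. This family has no common doubling constant. Case (c) contains all bounded uniform domains [14], such as the Koch snowflake, in any position relative to the meshes and without stabilization.

### 4.2. A battery model

We return to the model of [20, Section 4]. Let the indices $e,1,2$ denote the electrolyte and the two electrodes. Each phase has a form $a_j$ as in (1.1)–(1.2), with weight $\omega_j$. On $V^3$ define

$$\mathbf a(\Phi,\Phi)=\sum_{j\in\{e,1,2\}}\kappa_ja_j(\Phi_j,\Phi_j)+\sum_{j=1,2}\int_\Omega c_j(\Phi_j-\Phi_e)^2\,dx,$$

where $\kappa_j\ge1$ and $0\le c_j\le c_0\min(\omega_j,\omega_e)$. Algorithm 2.1 now relaxes the three unknowns at a node together, and solves exactly in $V_0^3$.

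**Theorem 4.1.** *If each phase satisfies* (1.3) *with constant $\Theta$, then $|E|_{\mathbf a}^2\le\delta<1$, where $\delta$ depends only on $\Theta,c_0,\Omega,\sigma,\Lambda$.*

*Proof.* Absorb $\kappa_j$ into $a_j$ and $\omega_j$. This leaves (1.3) unchanged and preserves the bound on $c_j$. Write $\mathbf a=\mathbf a_0+\mathbf c$, where $\mathbf c$ is the exchange term. Construct $\hat w_k$ from $\Phi$ phase by phase. By Theorem 2.2 and the proof of Lemma 2.1, the quantity (2.7) for $\mathbf a_0$ is $\lesssim\mathbf a_0(\Phi,\Phi)$.

For $\phi$ in a nodal block of level $k$, (2.2) gives $\mathbf c(\phi,\phi)\lesssim h_k^2\mathbf a_0(\phi,\phi)$. Passing to $\mathbf a$ therefore changes (2.7) by at most a constant factor and an additional term $\lesssim\sum_kh_k^2\,\mathbf c(\hat w_k,\hat w_k)$. By (2.5),

$$\mathbf c(\hat w_k,\hat w_k)\lesssim\mathbf c(\Phi,\Phi)+h_k^2\mathbf a_0(\Phi,\Phi)\le\mathbf a(\Phi,\Phi).$$

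The result follows from (2.4). □

In particular, each phase may be any of those in Corollary 4.1. No mesh needs to resolve the electrodes, and the rate bound does not depend on the $\kappa_j$.

## 5. Proof of Lemma 3.1

Write $G^R$ for the $R$-neighborhood of a set $G$. By Fubini's theorem,

$$O_r(u;G)^2\lesssim R^{-d}\int_{G^R}O_r(u;B(y,R))^2\,dy,\qquad R^{-d}\int_G\|f\|_{B(y,R)}^2\,dy\lesssim\|f\|_{G^R}^2 .$$

We refer to these inequalities as *averaging over centers*. The second also gives $O_r(u;G)\lesssim r^{-1}\|u\|_{G^r}$.

We begin with functions that are nearly affine.

**Lemma 5.1.** *Let $B$ have radius $\rho\le r_*$, and let $h\le r\le\rho/8$. For $z\in V$ and any affine function $\ell$,*

$$O_r(z;B)\lesssim\|\nabla z\|_{2B}+r^{-1}\|z-\ell\|_{2B}+(r/\rho)\|\nabla\ell\|_{2B}.$$

*Proof.* It suffices to bound $O_r(\ell;B)$, and we may assume $\nabla\ell\ne0$. Put $\lambda=2r|\nabla\ell|$ and $F(t)=\lambda(\cos(t/\lambda),\sin(t/\lambda))$. For $x,x'$ in a ball of radius $r$,

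$$|\ell(x)-\ell(x')|\le2|F(\ell(x))-F(\ell(x'))|.$$

Writing variances as double integrals gives $O_r(\ell;B)\le2O_r(F(\ell);B)$.

The map $F$ is 1-Lipschitz and has modulus $\lambda$. Hence, pointwise,

$$|F(\ell)-IF(z)|\le|z-\ell|+h|\nabla z|,\qquad|\nabla IF(z)|\lesssim|\nabla z|,\qquad|IF(z)|\le\lambda .$$

Apply (3.4) to the two components of $IF(z)$. □

**Lemma 5.2.** *For each $\epsilon\in(0,1/16]$ there is $\delta\in(0,1/8]$ with the following property. If $B$ has radius $R\le r_*$, $h\le r\le\delta R$ and $u\in V$, then*

$$O_r(u;B)\lesssim\|\nabla u\|_{4B}+\epsilon\operatorname{osc}(u;4B),$$

*with a constant independent of $\epsilon$.*

*Proof.* Put $m=\|\nabla u\|_{4B}+\operatorname{osc}(u;4B)$. The cutoff construction used for (3.4) gives $U\in V$ with $|U|_a\lesssim m$ and $U-u$ constant on $2B$.

*Step 1: smooth approximations.* Fix a smooth probability density $\varphi$ supported in the unit ball. For $h\le t\le r_*/2$, let $c_t(y)$ be the $\mu$-mean of $U$ on $B(y,2t)$, and define

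$$\tilde U_t(x)=t^{-d}\int\varphi\Big(\frac{x-y}t\Big)c_t(y)\,dy,\qquad G_t(x)^2=t^{-2-d}\int_{B(x,2t)}|U(x)-c_t(y)|^2\,dy .$$

By Fubini's theorem and (3.1), $\|G_t\|\lesssim m$. For $x\in\Omega$ and $|x'-x|\le t$, subtracting $U(x)$ under the first integral gives

$$|\tilde U_t(x')-U(x)|+t|\nabla\tilde U_t(x')|+t^2|\nabla^2\tilde U_t(x')|\lesssim tG_t(x).$$

Thus $U_t=I\tilde U_t$ satisfies

$$|U_t-U|\lesssim tG_t,\qquad|U_t|_a\lesssim m. \tag{5.1}$$

If $h\le\rho\le t/3$ and $\ell$ is the first-order Taylor polynomial of $\tilde U_t$ at $y$, then also

$$|U_t-\ell|\lesssim\rho^2t^{-1}G_t,\qquad|\nabla\ell|\lesssim G_t\qquad\text{on }B(y,2\rho)\cap\Omega. \tag{5.2}$$

*Step 2: choice of a scale.* Let $n=\lceil\epsilon^{-2}\rceil$, $t_j=\epsilon^{4j}R$ for $1\le j\le2^n$, and $\delta=\epsilon^{4\cdot2^n}$. Then every $t_j$ is at least $h$.

The averages of $\nabla U_{t_j}$ over dyadic blocks of indices form a martingale with $n$ steps, bounded by a constant times $m$. Its differences are orthogonal. So there is a dyadic block such that the averages $Y$ and $Y'$ of the $U_{t_j}$ over its first and second halves satisfy

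$$|Y-Y'|_a\lesssim m/\sqrt n\le\epsilon m. \tag{5.3}$$

Let $t$ be the smallest scale in the first half. The scales in the second half are at most $\epsilon^4t$. Let $G_*$ be the sum of the averages of $G_{t_j}$ over the two halves, so that $\|G_*\|\lesssim m$. Put

$$z=U+Y-Y',\qquad\rho=\epsilon^2t,\qquad r'=\epsilon^3t\ge16r .$$

*Step 3: the estimate.* Given $y$, let $\ell$ be the average over the first half of the Taylor polynomials at $y$. Write $z-\ell=(Y-\ell)+(U-Y')$. By (5.1) and (5.2),

$$|z-\ell|\lesssim\epsilon r'G_*,\qquad|\nabla\ell|\lesssim G_*\qquad\text{on }B(y,2\rho)\cap\Omega.$$

Lemma 5.1 therefore gives

$$O_{r'}(z;B(y,\rho))\lesssim\|\nabla z\|_{B(y,2\rho)}+\epsilon\|G_*\|_{B(y,2\rho)} .$$

Average over centers $y\in\frac32B$. By (5.3) and (3.1), replacing $z$ with $U$ changes each side by at most a constant times $\epsilon m$. Thus

$$O_{r'}(u;\tfrac54B)\lesssim\|\nabla u\|_{2B}+\epsilon m .$$

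Finally, average (3.4) over balls of radius $r'/2$ to obtain $O_r(u;B)\lesssim\|\nabla u\|_{2B}+O_{r'}(u;\frac54B)$. □

*Proof of Lemma 3.1.* Average Lemma 5.2 over balls of radius $t/4$, and fix $\epsilon$ sufficiently small. For every measurable $G$, all $t\le r_*$ and all $h\le r\le\delta t/4$, we get

$$O_r(u;G)\le C\|\nabla u\|_{G^{2t}}+\tfrac12O_t(u;G^t). \tag{5.4}$$

Let $r_j=(\delta/4)^jR/8$, and let $n$ be the largest integer with $r\le r_n$. If $n=0$, the assertion follows from (3.4). Otherwise apply (5.4) successively along the scales $r,r_{n-1},\dots,r_0$. Since $\sum_jr_j\le R/4$,

$$O_r(u;B)\le2C\|\nabla u\|_{3B}+2^{-n}O_{r_0}(u;\tfrac54B)\lesssim\|\nabla u\|_{3B}+2^{-n}\operatorname{osc}(u;3B).$$

This is the assertion with $\gamma=\log2/\log(4/\delta)$. □
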